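\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\sgn{{\rm sgn}}
\def\1{\mathbf{1}}

\begin{document}
\title{On a Pathwise Proof of the Limit Theorem for a Misspecified
Change-Point Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth signal is observed in white Gaussian noise of small intensity
$\varepsilon$, and a signal with a jump is fitted to it by maximum
likelihood. Chernoyarov, Kutoyants and Trifonov showed that the error of the
estimated jump position, divided by $\varepsilon^{2/3}$, converges in law and
with all moments to the point of maximum of a Wiener process with parabolic
drift. We give a short proof under the same conditions. The normalized
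log-likelihoods for all noise levels are written, exactly in law, in terms of
one Wiener process. Their points of maximum then converge path by path and
have a common bound, so the theorem follows by dominated convergence.
\end{abstract}

\section{Introduction}

Let a deterministic signal be observed in white Gaussian noise,
\begin{align}
\label{obs}
{\rm d}X_t=S(\vartheta_0,t)\,{\rm d}t+\varepsilon\,{\rm d}W_t,\quad X_0=0,
\quad 0\leq t\leq T,
\end{align}
where $W$ is a Wiener process and $\vartheta_0\in\Theta=(\alpha,\beta)$ is
unknown. The accuracy of the maximum likelihood estimator (MLE) as
$\varepsilon\rightarrow0$ depends on the regularity of the signal. The error
is of order $\varepsilon$ for a signal that is smooth in the parameter, and of
order $\varepsilon^2$ when the parameter is the position of a jump
\cite{IH81}.

A third rate appears if the likelihood is computed for a signal with a jump
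while the observed signal is smooth. The main theorem of Chernoyarov,
Kutoyants and Trifonov \cite[Theorem~1]{CKT} states that this pseudo-MLE
approaches the minimizer of the Kullback--Leibler distance at the rate
$\varepsilon^{2/3}$, that the limit law is a rescaled Chernoff distribution
\cite{Ch64}, and that all moments converge. The same law arises when a step
function is fitted to a smooth regression curve \cite{BY02,BM07,SBK16}.

We know of two methods for such results. The proof in \cite{CKT} considers a
power of the likelihood ratio. It establishes the convergence of the
finite-dimensional distributions, a tail estimate and a fourth-moment estimate
of the increments, and then applies Theorem~1.10.1 of Ibragimov and
Khasminskii \cite{IH81}. The later paper \cite{CDK22} on Poisson observations
follows the same scheme. The second method is that of cube root asymptotics
\cite{KP90}, \cite[Section~3.2]{VW96}. One proves consistency, then the rate,
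then weak convergence of the localized criterion, and applies an argmax
theorem. For the moments one also needs uniform integrability.

The proof below requires neither general theorem, and it does not use weak
convergence of processes. The normalized log-likelihood has exactly the law of
\begin{align*}
B\bigl(u\,a(\varepsilon^{2/3}u)\bigr)-u^2\,b(\varepsilon^{2/3}u),
\end{align*}
where $B$ is a two-sided Wiener process and $a,b$ are continuous positive
functions. We keep the same $B$ for all $\varepsilon$, so the limit process is
obtained by putting $\varepsilon=0$. A linear majorant of $B$ then bounds the
points of maximum for all $\varepsilon$ at once.

The ingredients are classical, and our contribution is their combination. The
normalization is that of \cite{CKT}, whose Example~1 is the case of constant
$a$ and $b$. Time change and scaling of a Wiener process are standard in the
study of monotone estimators, see for instance \cite{Du07}. Passing to almost
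surely convergent copies is Skorokhod's idea, applied to points of maximum in
\cite{KP90}. There the copies are deduced from weak convergence, whereas here
they are given by a formula.

\section{Auxiliary results}

Let $B(s)$, $s\in\RR$, be a two-sided Wiener process with $B(0)=0$. We need
two well-known facts, and we include their proofs. The first goes back to Doob
\cite{Do49}.

\begin{lemma}
\label{L1}
For $\lambda>0$ the variable
$\xi_\lambda=\sup_{s\in\RR}\,[B(s)-\lambda|s|]\geq0$ satisfies
\begin{align*}
\Pb(\xi_\lambda>y)\leq 2e^{-2\lambda y},\qquad y>0.
\end{align*}
\end{lemma}
{\bf Proof.} The process $\exp\{2\lambda[B(s)-\lambda s]\}$, $s\geq0$, is a
positive martingale with mean 1. By the maximal inequality it exceeds
$e^{2\lambda y}$ with probability at most $e^{-2\lambda y}$. The half-line
$s\leq0$ is symmetric.

The second fact is a special case of \cite[Lemma~2.6]{KP90}; see also
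\cite{Pi14}. We use the textbook argument for the Wiener process
\cite[Chapter~2]{MP10}.

\begin{lemma}
\label{L2}
Let $Y$ be a continuous process on an interval of $\RR$, with independent
nondegenerate Gaussian increments. Then almost surely $Y$ attains its supremum
at no more than one point.
\end{lemma}
{\bf Proof.} If there are two such points, then for some rationals $q<r$
between them
\begin{align*}
Y(r)-Y(q)=\sup_{u\leq q}\,[Y(u)-Y(q)]-\sup_{u\geq r}\,[Y(u)-Y(r)],
\end{align*}
with both suprema finite. For fixed $q,r$ this event has probability zero,
because the left side has a density and is independent of the pair of suprema.
There are countably many pairs $q,r$.

\section{Main results}

The observations $X^T=(X_t,\,0\leq t\leq T)$ follow \eqref{obs}, but the
statistician works with the signal
\begin{align*}
M(\vartheta,t)=h(t)\1_{\{t<\vartheta\}}+g(t)\1_{\{t\geq\vartheta\}}.
\end{align*}
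Here $0<\alpha<\beta<T$, and $h$, $g$, $S(\vartheta_0,\cdot)$ are square
integrable. The pseudo-likelihood ratio is
\begin{align*}
V(\vartheta,X^T)=\exp\left\{\frac1{\varepsilon^2}\int_0^TM(\vartheta,t)\,
{\rm d}X_t-\frac1{2\varepsilon^2}\int_0^TM(\vartheta,t)^2\,{\rm d}t\right\}.
\end{align*}
Put
\begin{align*}
\delta(t)=h(t)-g(t),\qquad
\Phi(\vartheta)=\int_0^T\left[M(\vartheta,t)-S(\vartheta_0,t)\right]^2{\rm d}t.
\end{align*}
Substituting \eqref{obs} we get, for all
$\vartheta_1,\vartheta_2\in[\alpha,\beta]$,
\begin{align}
\label{lr}
\varepsilon^2\ln\frac{V(\vartheta_2,X^T)}{V(\vartheta_1,X^T)}
=\varepsilon\int_{\vartheta_1}^{\vartheta_2}\delta(t)\,{\rm d}W_t
-\frac{\Phi(\vartheta_2)-\Phi(\vartheta_1)}{2},
\end{align}
with the convention $\int_x^y=-\int_y^x$. We take the version of $V$ that is
continuous on $[\alpha,\beta]$. The pseudo-MLE $\hat\vartheta_\varepsilon$ is
the point of $[\alpha,\beta]$ at which $V$ equals its supremum over $\Theta$.

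\subsection{Discontinuous versus smooth}

The idea of the proof can be seen in the first example of \cite{CKT}.

{\bf Example.} Take $S(\vartheta_0,t)=t-\vartheta_0$ and
$M(\vartheta,t)=\sgn(t-\vartheta)$. For $\vartheta_1=\vartheta_0$ and
$\vartheta_2=\vartheta_0+x$ the right side of \eqref{lr} is
\begin{align*}
-2\varepsilon\,(W_{\vartheta_0+x}-W_{\vartheta_0})-x^2.
\end{align*}
Put $x=\varepsilon^{2/3}u$ and divide by $\varepsilon^{4/3}$. The resulting
process has the law of $B(4u)-u^2$, and only the range of $u$ depends on
$\varepsilon$. In the general case the coefficients $4$ and $1$ become
continuous functions of $x$.

We keep the assumptions of \cite{CKT}.

{\it Conditions ${\cal M}$.}
{\it
\begin{enumerate}
\item $\inf_{t\in\Theta}\delta(t)>0$.
\item The function $\Phi$ attains its infimum over $\Theta$ at exactly one
point $\hat\vartheta\in\Theta$.
\item The functions $h$, $g$ and $S(\vartheta_0,\cdot)$ belong to
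$C^1(\Theta)$.
\item $\inf_{\vartheta\in\Theta}\ddot\Phi(\vartheta)>0$.
\end{enumerate}
}
Dots denote derivatives in $\vartheta$. The third condition gives
$\Phi\in C^2(\Theta)$, since
\begin{align*}
\dot\Phi(\vartheta)=[h(\vartheta)-S(\vartheta_0,\vartheta)]^2
-[g(\vartheta)-S(\vartheta_0,\vartheta)]^2.
\end{align*}
Define
\begin{align*}
\gamma=\frac{\ddot\Phi(\hat\vartheta)}2,\qquad
\hat u=\arg\max_{u\in\RR}\left[\delta(\hat\vartheta)B(u)-\frac\gamma2u^2\right].
\end{align*}
The proof will also show that $\hat\vartheta_\varepsilon$ and $\hat u$ are
almost surely well defined.

\begin{theorem}[Chernoyarov, Kutoyants, Trifonov]
\label{T1}
Under Conditions ${\cal M}$, as $\varepsilon\rightarrow0$, we have
$\hat\vartheta_\varepsilon\rightarrow\hat\vartheta$ in probability and, for
every $p>0$,
\begin{align}
\label{res}
\frac{\hat\vartheta_\varepsilon-\hat\vartheta}{\varepsilon^{2/3}}
\Longrightarrow\hat u,\qquad
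\Ex_{\vartheta_0}\left|\frac{\hat\vartheta_\varepsilon-\hat\vartheta}
{\varepsilon^{2/3}}\right|^p\longrightarrow\Ex|\hat u|^p<\infty.
\end{align}
\end{theorem}
{\bf Proof.} On the compact interval
$I=[\alpha-\hat\vartheta,\beta-\hat\vartheta]$ define
\begin{align*}
a(x)=\frac1x\int_{\hat\vartheta}^{\hat\vartheta+x}\delta(t)^2\,{\rm d}t,\qquad
b(x)=\frac{\Phi(\hat\vartheta+x)-\Phi(\hat\vartheta)}{2x^2},
\end{align*}
with $a(0)=\delta(\hat\vartheta)^2$ and $b(0)=\gamma/2$. Both functions are
continuous. For $b$ at zero this is Taylor's formula with
$\dot\Phi(\hat\vartheta)=0$. Since $\ddot\Phi>0$, the function $\Phi$ strictly
decreases on $[\alpha,\hat\vartheta]$ and strictly increases on
$[\hat\vartheta,\beta]$, so $b>0$ on $I$. Hence
\begin{align*}
A=\max_Ia<\infty,\qquad k=\min_Ib>0.
\end{align*}
For $\varepsilon\geq0$ let $\varphi_\varepsilon=\varepsilon^{2/3}$,
$\UU_\varepsilon=\{u\in\RR:\varphi_\varepsilon u\in I\}$ and
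\begin{align}
\label{Y}
Y_\varepsilon(u)=B\bigl(u\,a(\varphi_\varepsilon u)\bigr)
-u^2\,b(\varphi_\varepsilon u),\qquad u\in\UU_\varepsilon,
\end{align}
with the same $B$ for all $\varepsilon$. In particular $\UU_0=\RR$, and $Y_0$
has the law of the process $\delta(\hat\vartheta)B(u)-\gamma u^2/2$ that
defines $\hat u$.

\begin{lemma}
\label{L3}
For every $\varepsilon>0$ the process $Y_\varepsilon$ has the same law as
\begin{align}
\label{norm}
\varphi_\varepsilon\ln\frac{V(\hat\vartheta+\varphi_\varepsilon u,X^T)}
{V(\hat\vartheta,X^T)},\qquad u\in\UU_\varepsilon.
\end{align}
\end{lemma}
{\bf Proof.} As $\varepsilon^2=\varphi_\varepsilon^3$, formula \eqref{lr}
shows that \eqref{norm} equals
\begin{align*}
\varphi_\varepsilon^{-1/2}\int_{\hat\vartheta}^{\hat\vartheta+
\varphi_\varepsilon u}\delta(t)\,{\rm d}W_t-u^2\,b(\varphi_\varepsilon u).
\end{align*}
The first term here and the first term of \eqref{Y} are continuous centered
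Gaussian processes with independent increments, vanishing at $u=0$. For both,
the variance of an increment is the corresponding increment of the strictly
increasing function
\begin{align*}
u\longmapsto\varphi_\varepsilon^{-1}\int_{\hat\vartheta}^{\hat\vartheta+
\varphi_\varepsilon u}\delta(t)^2\,{\rm d}t=u\,a(\varphi_\varepsilon u).
\end{align*}
So their laws coincide.

\begin{lemma}
\label{L4}
Let $R=1+(\xi_1+A)/k$. For every $\varepsilon\geq0$ the process
$Y_\varepsilon$ has almost surely a unique point of maximum $v_\varepsilon$,
and $|v_\varepsilon|\leq R$.
\end{lemma}
{\bf Proof.} From $B(s)\leq\xi_1+|s|$ we get
\begin{align}
\label{env}
Y_\varepsilon(u)\leq\xi_1+A|u|-ku^2.
\end{align}
For $|u|>R$ the right side is at most $|u|\,(\xi_1+A-k|u|)<0$, while
$Y_\varepsilon(0)=0$. Thus the maximum is attained, and only in $[-R,R]$.
Uniqueness follows from Lemma~\ref{L2}.

By these two lemmas, $v_\varepsilon$ has the law of
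$(\hat\vartheta_\varepsilon-\hat\vartheta)/\varphi_\varepsilon$ for
$\varepsilon>0$, and $v_0$ has the law of $\hat u$. Take any sequence
$\varepsilon_n\rightarrow0$ and fix a path of $B$ for which the conclusion of
Lemma~\ref{L4} holds at $0$ and at all $\varepsilon_n$. Each $u\in\RR$ belongs
to $\UU_{\varepsilon_n}$ for large $n$, and then
\begin{align*}
Y_{\varepsilon_n}(v_{\varepsilon_n})\geq Y_{\varepsilon_n}(u).
\end{align*}
The expression \eqref{Y} is jointly continuous in $(\varepsilon,u)$. Therefore
any limit point $v$ of the bounded sequence $v_{\varepsilon_n}$ satisfies
$Y_0(v)\geq Y_0(u)$ for all $u$, that is, $v=v_0$.

We have shown that $v_{\varepsilon_n}\rightarrow v_0$ almost surely. This
gives the first relation in \eqref{res}, and hence
$\hat\vartheta_\varepsilon\rightarrow\hat\vartheta$ in probability. The second
relation follows by dominated convergence, since $|v_{\varepsilon_n}|^p\leq
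R^p$ and $\Ex R^p<\infty$ by Lemma~\ref{L1}. The theorem is proved.

{\bf Remark 1.} Another slope in \eqref{env} gives an explicit bound for all
$\varepsilon>0$ and $x>0$. Take $\lambda=kx/(2A)$. If $|v_\varepsilon|>x$, then
$Y_\varepsilon(v_\varepsilon)\geq0$ implies
$\xi_\lambda\geq kv_\varepsilon^2-\lambda A|v_\varepsilon|>kx^2/2$. By
Lemma~\ref{L1},
\begin{align*}
\Pb_{\vartheta_0}\left(|\hat\vartheta_\varepsilon-\hat\vartheta|>
\varepsilon^{2/3}x\right)\leq2\exp\left\{-\frac{k^2x^3}{2A}\right\}.
\end{align*}
In particular, the maximum of $V$ falls at $\alpha$ or $\beta$ with probability
at most $2e^{-c/\varepsilon^2}$ for some $c>0$. So the theorem remains true if
on this event the estimator is given any other value in $\Theta$.

{\bf Remark 2.} The minimum of $\Phi$ need not be quadratic. Suppose that
$\delta$ is continuous and has no zeros on $\Theta$, and that for some
$\hat\vartheta\in\Theta$ and $\kappa>0$
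\begin{align*}
\Phi(\hat\vartheta+x)-\Phi(\hat\vartheta)=2|x|^{1+\kappa}\,b(x),\qquad x\in I,
\end{align*}
with $b$ continuous and positive. Take
$\varphi_\varepsilon=\varepsilon^{2/(2\kappa+1)}$, multiply the logarithm in
\eqref{norm} by $\varphi_\varepsilon^{\kappa}$ instead of
$\varphi_\varepsilon$, replace $u^2$ by $|u|^{1+\kappa}$, and put
$R=1+((\xi_1+A)/k)^{1/\kappa}$. The same proof gives
\begin{align*}
\frac{\hat\vartheta_\varepsilon-\hat\vartheta}{\varepsilon^{2/(2\kappa+1)}}
\Longrightarrow\arg\max_{u\in\RR}\left[\delta(\hat\vartheta)B(u)
-b(0)|u|^{1+\kappa}\right],
\end{align*}
with convergence of all moments. This covers the signals
$\sgn(t-\vartheta_0)|t-\vartheta_0|^\kappa$ of \cite[Remark~1]{CKT}.

\subsection{Discussion}

Two formulas do the work of the separate stages of the earlier methods. The
representation \eqref{Y} replaces the convergence of finite-dimensional
distributions and the estimate of increments, which is the longest computation
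in the proof in \cite{CKT}. It also reduces the argmax theorem to a statement
about a bounded sequence of real numbers. The inequality \eqref{env} gives
consistency, the rate and uniform integrability together, with no division of
the parameter set into shells. The only probabilistic inequality used is the
maximal inequality in Lemma~\ref{L1}.

Conditions ${\cal M}$ can be weakened. The fourth one served only to make $b$
positive, which is the quadratic lower bound of \cite[Lemma~2]{CKT}. It is
enough that $\ddot\Phi(\hat\vartheta)>0$ and that $\hat\vartheta$ is the only
point of minimum of $\Phi$ on $[\alpha,\beta]$. The sign of $\delta$ plays no
role, and we did not use the boundedness of $\delta$ on which
\cite[Lemma~3]{CKT} relies.

The argument depends on the noise term in \eqref{lr} being exactly a
time-changed Wiener process. It does not apply as it stands to the Poisson
model of \cite{CDK22} or to the regression models of \cite{BM07,SBK16}.

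\end{document}
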